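# Bayesian Optimization with Expected Improvement: A Critical Dimension for the Choice of Incumbent

Claude

*Autonomous unpublished manuscript*

**Abstract.** With noisy observations, expected improvement (EI) is not defined until one chooses an incumbent, the value to be improved upon. We determine what this choice can achieve when the objective is a sample from a Matérn Gaussian process (GP) of smoothness $\nu>2$ on $[0,1]^d$. The answer changes at the dimension $d_c=4\nu/(\nu-2)$, which is 20 for the Matérn-5/2 kernel. For $d\le d_c$, lowering the best posterior mean by $t^{-1/\nu}$ gives GP-EI the optimal simple regret $T^{-(\nu-1)/\nu}$, up to logarithms. For $d>d_c$, its best rate is the polynomially slower $T^{-1/2-\nu/(2\nu+d)}$. The lower bound covers every data-dependent incumbent that does not exceed the best upper confidence bound at the sampled points. It also covers GP-UCB with any coefficient bounded away from zero. We find the whole frontier between cumulative and simple regret for these algorithms, and show that restricting EI to plausible minimizers attains the frontier of all algorithms. The same dimension governs the no-regret property: for an interior minimizer, convergence of the incumbent to the optimal value guarantees sublinear regret if and only if $d\le d_c$.

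## 1 Introduction

Bayesian optimization (BO) uses noisy evaluations to solve

$$\underset{x\in C}{\text{minimize}}\ f(x),\qquad C=[0,1]^d. \tag{1}$$

It models $f$ by a GP and selects each query by maximizing an acquisition function. EI (Jones et al., 1998) scores a point by the expected amount by which it beats an incumbent. Under noise the best value found so far is unknown, so the user must supply the incumbent. Many users also lower it by an offset to encourage exploration (Kushner, 1964; Lizotte, 2008).

Two lines of work are relevant. The first concerns EI itself. Bull (2011) and J. Wang et al. (2026) treat exact observations, and Ryzhov (2016) treats finitely many alternatives. Noisy regret bounds are known for rescaled or adjusted EI (Tran-The et al., 2022; Hu et al., 2025) and for a randomized incumbent (Takeno et al., 2025).

Our starting point is J. Wang, H. Wang, Ng and Petra (2025), who compare three incumbents in unmodified GP-EI: the best posterior mean (BPMI), the best sampled posterior mean (BSPMI), and the best observation (BOI). For Matérn priors they state the cumulative regret bound $\tilde O(T^{(3\nu+2d)/(4\nu+2d)})$ for the first two, and conjecture that the third may fail to be no-regret. S. Wang et al. (2026) select a posterior-quantile incumbent by minimizing a frequentist regret bound. Both papers rank incumbents by upper bounds, which cannot show that a choice is the best one.

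The second line supplies the benchmarks. For Matérn priors with $\nu>2$, the upper confidence bound algorithm GP-UCB (Srinivas et al., 2010) has cumulative regret $\tilde O(\sqrt T)$ (Iwazaki, 2025; Takeno and Iwazaki, 2026; Zheng, 2026). This gives simple regret $\tilde O(T^{-1/2})$. For $\nu$-smooth strongly convex objectives, however, the optimal simple regret is the faster, dimension-free $T^{-(\nu-1)/\nu}$ (Polyak and Tsybakov, 1990; Akhavan et al., 2020). The two kinds of regret are known to conflict (Bubeck et al., 2011; Shamir, 2013).

We therefore ask: *1) What is the best performance that any incumbent can give GP-EI, and is it optimal among all algorithms? 2) How accurate must the incumbent be for GP-EI to be no-regret?*

Both answers depend on

$$p=2+\frac d\nu,\qquad d_c=\frac{4\nu}{\nu-2}.$$

Note that $d>d_c$ is equivalent to $d/2>p$, and also to $1/p<1/2-1/\nu$. Our contributions are as follows.

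- First, we optimize over incumbents, with matching upper and lower bounds. Given a cumulative regret budget $T^\alpha$, $\alpha\in[\frac12,1]$, the best simple regret of GP-EI is $T^{-\gamma}$ up to logarithms, where
$$\gamma=\min\Big\{\alpha,\ 1-\frac1\nu,\ \frac12+\frac\alpha p\Big\}.$$
The first two terms bind every algorithm. The third is specific to rules such as EI and UCB, and for $d>d_c$ it excludes the optimal simple regret whatever the budget. To our knowledge, no rate faster than $T^{-1/2}$ was known for noisy GP-EI in this setting, nor any lower bound separating it from other algorithms across incumbents.
- Second, we remove the third term in every dimension by maximizing EI over a set of plausible minimizers.
- Third, we prove an integral test. Convergence of the incumbent to $f^*=\min f$ guarantees no regret exactly when $\int_C(f-f^*)^{-p}=\infty$. For $d>d_c$, an offset $t^{-\theta}$ gives linear regret if $\theta<d/(4\nu+2d)$ and no regret if $\theta>d/(4\nu+2d)$.

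The regret exponents of BPMI, BSPMI and BOI follow as special cases.

Section 2 gives the background, and Section 3 bounds the instantaneous regret. Section 4 treats cumulative regret, Section 5 treats simple regret and the frontier, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Background

### 2.1 Gaussian process

The queries are $x_0,x_1,\dots$, with observations $y_t=f(x_t)+\epsilon_t$. Let $\mathcal F_t$ be generated by the first $t$ observations and a random seed independent of $f$ and the noise. An *algorithm* is any rule that makes $x_t$ $\mathcal F_t$-measurable.

Given $\mathcal F_t$, the objective is a GP with mean $\mu_t$, covariance $k_t$ and standard deviation $\sigma_t$. Let $v_{t,j}(x)$ be the posterior standard deviation of $\partial_jf(x)$, and let $x_t^+$ minimize $\mu_t$. We write

$$\mu_t^+=\min_C\mu_t,\qquad M_t=\max_C\sigma_t,\qquad s_t=\sigma_t(x_t),\qquad \ell_t=\log(t+3).$$

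### 2.2 Expected improvement and incumbents

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and set $EI(a,s)=a\Phi(a/s)+s\phi(a/s)$. An *incumbent* is any $\mathcal F_t$-measurable number $\xi_t$, and its *offset* is $g_t=\mu_t^+-\xi_t$. An *EI step* selects

$$x_t\in\arg\max_{x\in C}EI_t(x),\qquad EI_t(x)=EI\big(\xi_t-\mu_t(x),\sigma_t(x)\big). \tag{2}$$

GP-EI makes $T_0\ge1$ arbitrary queries and then takes EI steps. BPMI, BSPMI and BOI are $\mu_t^+$, $\min_{i<t}\mu_t(x_i)$ and $\min_{i<t}y_i$, respectively.

**Definition 1.** An incumbent is *admissible* if, for a constant $A\ge0$ and all $t\ge T_0$,

$$\xi_t\le\min_{i<t}\{\mu_t(x_i)+A\ell_t\sigma_t(x_i)\}. \tag{3}$$

**Remark 1 (Scope).** Condition (3) excludes only incumbents that are clearly worse than a point already sampled. It admits BPMI, BSPMI, the best posterior quantile at any fixed level, and anything smaller. It also suffices that (3) hold almost surely for all large $t$, since one can enlarge $T_0$ and lose an event of small probability. This covers BOI, which tends to $-\infty$ while $\mu_t$ stays bounded (Lemma 1).

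**Definition 2.** Fix $m_0\in(0,\sqrt{2/\pi}]$. A *UCB step* maximizes $m_t\sigma_t-\mu_t$ over $C$ for some $\mathcal F_t$-measurable $m_t\ge m_0$. In an *EI/UCB algorithm*, each step $t\ge T_0$ is a UCB step or an EI step satisfying (3).

### 2.3 Regret measures

Let $x^*$ minimize $f$, and put $\Delta(x)=f(x)-f^*$. For an $\mathcal F_T$-measurable recommendation $\hat x_T\in C$, the instantaneous, cumulative and simple regrets are

$$r_t=\Delta(x_t),\qquad R_T=\sum_{t<T}r_t,\qquad S_T=\Delta(\hat x_T).$$

Thus $S_T$ measures the true value of the returned point. It differs from the noisy simple regret $\min_iy_i-f^*$ of J. Wang et al. (2025).

### 2.4 Assumptions

**Assumption 1.** The objective is a sample from $GP(0,k)$, where $k$ is a known Matérn kernel with $\nu>2$ and $k(x,x)=1$.

**Assumption 2.** The $\epsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with known $\sigma>0$, and are independent of $f$.

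The spectral density satisfies $\hat k(\omega)\asymp(1+|\omega|)^{-2\nu-d}$, and we use two standard consequences. The reproducing kernel Hilbert space $H$ is the Sobolev space of order $\nu+d/2$ on $\mathbb R^d$. Also, $f\in\mathcal C^2$ almost surely, with $\mathbb E\|f\|_{\mathcal C^2}<\infty$. This norm bounds the value, the gradient and the Hessian operator norm on $C$.

Constants in $\lesssim$ may depend on $d,k,\sigma,A,T_0,m_0$, an offset exponent $\theta$, and a failure probability $\delta$. They never depend on $t$ or $T$. In almost sure statements they may be random. The notation $\tilde O$ also hides powers of $\log T$.

## 3 Instantaneous regret upper bounds

### 3.1 Technical challenges

**Challenge 1.** EI need not be optimistic, so comparing $x_t$ with $x^*$ leaves an uncontrolled term $\sigma_t(x^*)$. J. Wang et al. (2025) identify this obstacle. We compare $x_t$ with two nearby points on the line through $x_t$ and $x^*$. Curvature then replaces optimism, at the cost of a logarithm.

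**Challenge 2.** A lower bound must hold for incumbents that react to the data in any way. We use an inequality, (5) below, that limits the effect of the incumbent through the largest posterior standard deviation $M_t$.

**Challenge 3.** Distinguishing $R_T=o(T)$ from $R_T\asymp T$ leaves no room for logarithms. We count queries separately in periods during which $M_t$ halves, and bound the information gained since the start of each period.

### 3.2 Events

Write $x^{(j)}$ for the coordinates of $x$, and let $J=\{j:0<x^{*(j)}<1\}$. Reflecting coordinates in the analysis, we take $x^{*(j)}=0$ for $j\notin J$. Put

$$q(x)=\sum_{j\in J}(x^{(j)}-x^{*(j)})^2+\sum_{j\notin J}x^{(j)}\ \ge\ |x-x^*|^2.$$

**Lemma 1.** For each $\delta\in(0,1)$ there are $B,K\ge1$ and $c_0,\rho_0\in(0,\frac12]$ such that, for every algorithm, the following hold on an event $E$ of probability at least $1-\delta$. Here $b_t=K\sqrt{\ell_t}$ and $U=\{x\in C:|x-x^*|\le\rho_0\}$.

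- **(E1)** $\|f\|_{\mathcal C^2}\le B$, and $\|\mu_t\|_{\mathcal C^2}\le B$ for all $t$.
- **(E2)** The minimizer is unique, $x^{*(j)}\in[2\rho_0,1-2\rho_0]$ for $j\in J$, and $c_0q\le\Delta\le q/c_0$ on $C$. On $U$, we have $\nabla f(x)\cdot(x-x^*)\ge\Delta(x)/2$, and $\partial_jf(x)\ge c_0$ for $j\notin J$.
- **(E3)** For all $t,x,j$, we have $|f(x)-\mu_t(x)|\le b_t\sigma_t(x)$, $\ |\partial_j(f-\mu_t)(x_t^+)|\le b_tv_{t,j}(x_t^+)$, and $\sigma_t(x)>e^{-3b_t^2/8}$.
- **(E4)** $\|f-\mu_t\|_\infty\le KM_t^{1/(2d+2)}$ for all $t$.

Moreover, $x^*$ is an interior point with positive probability.

Conditions like (E2) appear in de Freitas et al. (2012) and Scarlett (2018). Since $\delta$ is arbitrary, an asymptotic statement proved on $E$ holds almost surely.

### 3.3 Bounds for an arbitrary incumbent

For an EI step define

$$Z_t=\frac{(\mu_t(x_t)-\xi_t)_+}{s_t},\qquad \eta_t=(\xi_t-\mu_t(x_t))_+,\qquad m_t=\frac{\phi(Z_t)}{\Phi(-Z_t)}.$$

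The usual Mills ratio bounds give $\max\{m_0,Z_t\}\le m_t\le Z_t+1$. For a UCB step put $\eta_t=0$.

**Lemma 2.** Every EI or UCB step satisfies

$$m_t\sigma_t(x)-\mu_t(x)\le m_ts_t-\mu_t(x_t)+\eta_t\qquad\text{for all }x\in C. \tag{4}$$

On $E$, if $\eta_t=0$, then

$$\min\{1,m_ts_t\}\lesssim s_t/M_t. \tag{5}$$

**Remark 2 (Convex acquisition functions).** The coefficient $m_t$ is the ratio of the partial derivatives of $EI$ when $\eta_t=0$. J. Wang et al. (2025) use this ratio heuristically to discuss BOI; see Jones (2001) and De Ath et al. (2021) for related geometric views. More generally, a maximizer of a differentiable convex function of $(\mu_t,\sigma_t)$ also maximizes its linearization at that point. Our lower bound therefore covers any such acquisition function that decreases in the mean and whose ratio stays above $m_0$.

**Theorem 1.** Let $z_t=\min\{m_t,1/M_t\}$. The following hold on $E$.

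(a) Every EI step, and every UCB step with $x_t\in U$, satisfies
$$r_t\lesssim(z_t+\ell_t)s_t+\ell_t\eta_t.$$

(b) For an EI/UCB algorithm and any $T$, there is a set of *exceptional* steps, including the initial design, with total regret $\lesssim\ell_T^2$. Every other step $t<T$ covered by (a) satisfies
$$r_t\lesssim(z_t+\ell_T^2)s_t.$$

The next lemma describes the posterior when the incumbent is far below the mean.

**Lemma 3.** On $E$, an EI step with $Z_t\ge4b_t$ satisfies $0<g_t\le2(f^*-\xi_t)$ and

$$\sigma_t(x)\le6\,(\Delta(x)+g_t)/Z_t\qquad\text{for all }x\in C. \tag{6}$$

**Remark 3 (Origin of $d_c$).** The following heuristic is not used in the proofs. Reducing the posterior standard deviation to $s$ takes about $s^{-p}$ samples per unit volume. By (6), EI should then sample with density proportional to $(\Delta+g_t)^{-p}$. Near an interior minimizer, $\Delta^{-p}\asymp|x-x^*|^{-2p}$. For $d\le d_c$ this is not integrable, and the samples concentrate as $g_t\to0$. For $d>d_c$ it is integrable, and points far from $x^*$ can absorb the budget.

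## 4 Cumulative regret bounds for GP-EI

**Theorem 2.** Suppose the incumbent is admissible and $g_t\le t^{-\theta}$, where $\theta\in[1/\nu,1/2]$. Then, almost surely,
$$R_T=\tilde O\big(T^{1-\theta}+T^{p(1/2-\theta)}\big).$$

The first term is the cost of queries near $x^*$, and the second is the cost of distant queries.

Let $I(f)=\int_C\Delta(x)^{-p}dx$. By (E2), the set $\{\Delta\le\varepsilon\}$ has volume $\asymp\varepsilon^{d-|J|/2}$ for small $\varepsilon$. Hence $I(f)=\infty$ if and only if $d-|J|/2\le p$. For an interior minimizer this means $d\le d_c$.

**Theorem 3.** Each of the following holds almost surely for GP-EI.

(a) If $I(f)=\infty$, the incumbent is admissible, and $\xi_t\to f^*$, then $R_T=o(T)$.

(b) Let $\xi_t=\mu_t^+-t^{-\theta}$ with $0<\theta<(p-1/\nu)^{-1}-p^{-1}$. If $I(f)<\infty$, then $\xi_t\to f^*$ and yet $\liminf R_T/T>0$.

(c) Let $d>d_c$, $\theta_c=d/(4\nu+2d)$ and $\xi_t=\mu_t^+-t^{-\theta}$. The conclusion of (b) holds for $0<\theta<\theta_c$, whereas $R_T=o(T)$ for $\theta>\theta_c$.

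(d) In every dimension, $\liminf g_t>0$ implies $\liminf R_T/T>0$.

**Proof sketch.** For (a), inequality (6) and the divergence of $I(f)$ force $Z_t^p=o(t)$. Up to constants, $\max_tZ_t^p$ bounds the number of clearly suboptimal queries. For linear regret, a count over the level sets of $\Delta$ gives $T\lesssim M_T^{-p}$. A standard deviation this small everywhere requires a fixed fraction of the samples to lie far from $x^*$.

## 5 Simple regret bounds and the regret frontier

### 5.1 Lower bounds

**Theorem 4.** For each $\delta\in(0,1)$ there is $c>0$ with the following property. For every $T\ge1$, algorithm and recommendation, with probability at least $1-\delta$, either $x^*$ is a vertex of $C$ or

$$S_T\ge c\max\big\{T^{-(1-1/\nu)},\ (1+R_T)^{-1}\big\}. \tag{7}$$

For an EI/UCB algorithm, the second alternative also includes

$$S_T\ge\frac{c}{\ell_T^3\,\sqrt T\,(1+R_T)^{1/p}}. \tag{8}$$

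The constant is uniform over algorithms with the same $A,T_0,m_0$, so tuning to the horizon does not help. Vertices must be excluded because they can be identified exactly (see the proof of Lemma 7). Inequality (7) is a Bayesian form of the phenomena found by Polyak and Tsybakov (1990) and Shamir (2013). The new obstruction is (8).

**Proof sketch.** Locating $x^*$ requires estimating a slope, which requires queries at some distance from $x^*$. Theorem 1 says that a query at distance $\rho$ occurs only while its standard deviation is at least about $M_T\rho^2$. So the slope can be learned accurately only if $M_T$ is small, and that costs cumulative regret $M_T^{-p}$.

### 5.2 Matching upper bounds

**Theorem 5.** Let $\theta\in[1/\nu,1/2)$, $\xi_t=\mu_t^+-t^{-\theta}$ and $\hat x_T=x_T^+$.

(a) Almost surely, GP-EI satisfies $S_T=\tilde O\big(T^{-(1-\theta)}+T^{-\theta-2/p}\big)$.

(b) *Restricted GP-EI* maximizes $EI_t$ over
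$$C_t=\{x\in C:\ \mu_t(x)-\ell_t\sigma_t(x)\le\mu_t^++t^{-\theta}\}.$$
In every dimension, it satisfies $R_T=\tilde O(T^{1-\theta})$ and $S_T=\tilde O(T^{-(1-\theta)})$ almost surely.

Restriction to plausible optimizers is a familiar device (Contal et al., 2013). Here the margin $t^{-\theta}$ deliberately keeps points that are known to be suboptimal, because they reveal the slope.

### 5.3 The frontier

A class of algorithms *attains* $(\alpha,\gamma)$ if some algorithm in it, with some recommendation, makes $T^{-\alpha}R_T$ and $T^\gamma S_T$ bounded in probability up to a power of $\log T$. The algorithm and recommendation may depend on $T$, with $A,T_0,m_0$ fixed.

**Theorem 6 (Main theorem).** No algorithm attains $\alpha<1/2$. For $\alpha\in[\frac12,1]$, the largest $\gamma$ attained by any algorithm is
$$\gamma_{\rm all}(\alpha)=\min\{\alpha,\ 1-1/\nu\}.$$
The largest $\gamma$ attained by GP-EI with an admissible incumbent, and also by EI/UCB algorithms, is
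$$\gamma_{\rm EI}(\alpha)=\min\Big\{\alpha,\ 1-\frac1\nu,\ \frac12+\frac{\alpha\nu}{2\nu+d}\Big\}.$$
The two agree at $\alpha=1$ if and only if $d\le d_c$. They agree for all $\alpha$ if and only if $d\le d_c/2$.

**Corollary 1.** Almost surely, BPMI and BSPMI have $R_T=\tilde O(\sqrt T)$, and BOI has $R_T\asymp T$. Over all recommendations, the best simple regret exponent is $1/2$ for BPMI and BSPMI, and $(2\nu-2)/(2\nu+d)$ for BOI.

### 5.4 Implications of our results

If only cumulative regret matters, BPMI and BSPMI already have the optimal exponent. If only the final recommendation matters, all three standard incumbents are polynomially suboptimal. The best exponent for GP-EI is reached by

$$\xi_t=\mu_t^+-t^{-\theta},\qquad\theta=\max\Big\{\frac1\nu,\ \frac d{4\nu+2d}\Big\}.$$

Above $d_c$, a faster rate requires leaving the EI/UCB class, for example by restricting the search to $C_t$. For the Matérn-5/2 kernel the simple regret exponents are:

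| Rule | $d=1$ | $d=5$ | $d=20$ | $d=45$ | $d\to\infty$ |
|---|---|---|---|---|---|
| BOI | 0.5 | 0.3 | 0.12 | 0.06 | 0 |
| BPMI, BSPMI | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| Best admissible incumbent | 0.6 | 0.6 | 0.6 | 0.55 | 0.5 |
| Restricted GP-EI (optimal) | 0.6 | 0.6 | 0.6 | 0.6 | 0.6 |

These exponents describe $T\to\infty$ for fixed $d$. We do not track how the constants depend on $d$ or $\delta$, so we claim neither a visible transition at practical budgets nor upper bounds in expectation.

## 6 Conclusions

For Matérn priors with $\nu>2$, we have determined the regret exponents available to GP-EI through its incumbent. The dimension $4\nu/(\nu-2)$ decides whether some incumbent gives optimal simple regret. For interior minimizers, it also decides whether a convergent incumbent ensures no regret. Estimated kernels, other kernel families, and incumbents that violate (3) are outside our analysis.

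## Appendix A Preliminary lemmas and proofs

### A.1 Posterior variances

For a fixed smooth, compactly supported $\chi$ and $0<h\le1$, Sobolev scaling gives

$$\|\chi((\cdot-a)/h)\|_H\lesssim h^{-\nu}. \tag{9}$$

Put $\|\psi\|_t^2=\|\psi\|_H^2+\sigma^{-2}\sum_{i<t}\psi(x_i)^2$ and $n=\lfloor\nu\rfloor$. Lemmas 4 and 5 hold for every design.

**Lemma 4.**

(a) For $\psi\in H$, we have $|\psi(x)|\le\sigma_t(x)\|\psi\|_t$ and $|\partial_j\psi(x)|\le v_{t,j}(x)\|\psi\|_t$. In particular, $\sigma_t(x)\ge(1+t/\sigma^2)^{-1/2}$.

(b) There is $K_1$ with the following property. If $\sigma_t\le s$ on a cube $Q\subset C$ of side at least $K_1s^{1/\nu}$, then the interior of $Q$ contains $\gtrsim|Q|s^{-p}$ of the first $t$ queries.

(c) If $\rho\le1$ and $\sigma_t\le s$ on the segment $[x,x+\rho e_j]$, then $v_{t,j}(x)\lesssim s/\rho+\rho^{\nu-1}$.

*Proof.* (a) The posterior variance of either functional $\lambda$ is $\min_a\{\|\lambda-\sum a_i\delta_{x_i}\|_{H^*}^2+\sigma^2|a|^2\}$. Apply Cauchy–Schwarz to $\lambda\psi=(\lambda-\sum a_i\delta_{x_i})\psi+\sum a_i\psi(x_i)$. Taking $\psi=k(x,\cdot)$ gives the last claim, which is the variance floor used by J. Wang et al. (2025).

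(b) Let $h=K_1s^{1/\nu}$. Then $Q$ contains at least $|Q|(2h)^{-d}$ disjoint open cubes of side $h$. Suppose one of them contains $N$ queries. Take a bump $0\le\psi\le1$ supported in it and equal to 1 at its center. By (a) and (9), $s^{-2}\le O(h^{-2\nu})+N/\sigma^2$. For large $K_1$ this gives $N\ge\sigma^2s^{-2}/2$. Sum over the cubes.

(c) Choose $a_0,\dots,a_n$ such that $\sum_la_lP(l/n)=P'(0)$ for all polynomials $P$ of degree at most $n$. Then $|iu-\sum_la_le^{ilu/n}|\lesssim\min\{|u|^{n+1},|u|\}$. So the prior variance of $\rho\,\partial_jf(x)-\sum_la_lf(x+l\rho e_j/n)$ is
$$\lesssim\int\min\{|\rho\omega|^{2n+2},|\rho\omega|^2\}\,\hat k(\omega)\,d\omega\lesssim\rho^{2\nu}.$$
Its posterior variance is no larger. The triangle inequality for standard deviations finishes the proof. ∎

The next lemma adapts the localized information gain arguments of Janz et al. (2020) and Iwazaki (2025). We need its dependence on $M_{t_0}$ for Theorem 3.

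**Lemma 5.** Let $0<s\le1$, and let $Q$ be a cube of side $s^{1/\nu}$. The number of $t\ge t_0$ with $x_t\in Q$ and $s_t\ge s$ is $\lesssim s^{-2}\log(2+M_{t_0}/s)$.

*Proof.* By subdivision, assume $Q$ has center $a$ and side $h=cs^{1/\nu}$, with $c$ a small constant. Identify $k_x=k(x,\cdot)$ with $e^{i\omega\cdot x}\in L^2(\hat k)$, and approximate it by
$$\mathbf 1_{\{|\omega|\le1/h\}}\,e^{i\omega\cdot a}\sum_{l\le n}\frac{(i\omega\cdot(x-a))^l}{l!}.$$
For $x\in Q$ the squared error is $\lesssim\int\min\{|h\omega|^{2n+2},1\}\hat k\lesssim h^{2\nu}$. The approximants lie in a space of bounded dimension $n_0$.

We have $k_{t_0}(x,x')=\langle\Gamma k_x,\Gamma k_{x'}\rangle$ for the contraction $\Gamma=(\mathrm{Id}+\sigma^{-2}\sum_{i<t_0}k_{x_i}\otimes k_{x_i})^{-1/2}$. Hence the vectors $\Gamma k_x$, $x\in Q$, also lie within $O(h^\nu)$ of a space of dimension at most $n_0$.

Take $N$ of the queries in question, and let $G$ be their Gram matrix under $k_{t_0}$. Orthogonal projection onto that space splits $G$ into two positive semidefinite matrices. One has rank at most $n_0$ and trace at most $NM_{t_0}^2$. The other has trace $O(Nh^{2\nu})$.

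Omitting the other observations only increases posterior variances. The chain rule for determinants therefore gives
$$\frac{Ns^2}{1+\sigma^2}\le\log\det(\mathrm{Id}+\sigma^{-2}G)\le n_0\log(1+\sigma^{-2}NM_{t_0}^2)+O(Nh^{2\nu}).$$
For small $c$ the last term is absorbed on the left. Thus $Ns^2\lesssim\log(1+Ns^2)+\log(2+M_{t_0}/s)$, which implies the claim. ∎

### A.2 Proof of Lemma 1

*(E1).* We have $\|\mu_t\|_{\mathcal C^2}\le\mathbb E[\|f\|_{\mathcal C^2}\mid\mathcal F_t]$. Apply the Markov and Doob inequalities.

*(E2).* Call a $\mathcal C^2$ function *regular* if it has a unique minimizer, at which the $J\times J$ block of the Hessian is positive definite and the inward derivatives for $j\notin J$ are positive. For a fixed $F\in\mathcal C^2$, the function $F_w=F+w\cdot x$ is regular for almost every $w$, by the following three facts.

- The map $w\mapsto\min F_w$ is concave, and every minimizer is a supergradient. So the minimizer is unique for almost every $w$.
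- On an open face with free coordinates $J$, the critical points solve $\nabla_JF=-w_J$. By Sard's theorem, for almost every $w_J$ they are nondegenerate, and hence countable.
- Given such $w_J$, for almost every $(w_j)_{j\notin J}$, no derivative $\partial_jF_w$ with $j\notin J$ vanishes at any of these points.

Linear functions on $C$ extend to elements of $H$. By the Cameron–Martin theorem, $f$ and $f+w\cdot x$ have equivalent laws. Fubini's theorem then shows that $f$ is almost surely regular. Shifting instead by a steep quadratic centered in $C$ shows that $x^*$ is interior with positive probability.

For regular $f$, put $u=x-x^*$, $L=\nabla f(x^*)\cdot u$ and $V=u_J^\top\nabla^2_{JJ}f(x^*)u_J$. Then $L,V\ge0$ and $L+V\asymp q$. As $x\to x^*$,
$$\Delta(x)=L+V/2+o(q),\qquad\nabla f(x)\cdot u=L+V+o(q).$$
With uniqueness and compactness, this gives (E2) with random constants. Deterministic constants then work with probability as close to 1 as we wish.

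*(E3).* Apply the conditional Gaussian tail bound to $f$ on a grid of mesh $(t+1)^{-1/2}$ and to each $\partial_jf(x_t^+)$. A union bound over these variables and over $t$ gives multipliers $O(\sqrt{\ell_t})$. The function $f-\mu_t$ is $2B$-Lipschitz. Also $|\sigma_t(x)-\sigma_t(x')|\le\|k_x-k_{x'}\|_H\lesssim|x-x'|$. The mesh is $\lesssim\min\sigma_t$ by Lemma 4(a), so the bound extends from the grid to $C$. The last inequality of (E3) follows from Lemma 4(a) for large $K$.

*(E4).* Let $\tau_i=\inf\{t:M_t\le2^{-i}\}$ and $W_i=\|f-\mu_{\tau_i}\|_\infty$, with $W_i=0$ if $\tau_i=\infty$. For $0<h\le1$, any Lipschitz function $F$ satisfies $\|F\|_\infty\le\sqrt d\,h\operatorname{Lip}(F)+h^{-d}\int_C|F|$. Hence $\mathbb EW_i\lesssim h+h^{-d}2^{-i}$, and so $\mathbb EW_i\lesssim2^{-i/(d+1)}$.

For $t\ge\tau_i$, we have $\|f-\mu_t\|_\infty\le W_i+\mathbb E[W_i\mid\mathcal F_t]$. By the Markov and Doob inequalities, the right side ever exceeds $K'2^{-i/(2d+2)}$ with probability $\lesssim2^{-i/(2d+2)}/K'$. Sum over $i\ge0$ and take $K'$ large. ∎

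### A.3 Counting queries on $E$

Some cube of side $1/4$ in $C$ lies at distance at least $1/4$ from $x^*$, and $\Delta\gtrsim1$ on it. Either $M_T\gtrsim1$, or Lemma 4(b) applies to this cube. In both cases,

$$M_T^{-p}\lesssim1+R_T\lesssim T. \tag{10}$$

Next, let $z\ge1$ and $0<\varepsilon\lesssim1$. Cover a ball of radius $O(\sqrt\varepsilon)$ by cubes of side $\asymp(\varepsilon/z)^{1/\nu}$. Lemma 5 gives

$$\#\{t:|x_t-x^*|^2\lesssim\varepsilon,\ s_t\gtrsim\varepsilon/z\}\lesssim\log(2+z/\varepsilon)\,\big(z^2\varepsilon^{-2}+z^p\varepsilon^{d/2-p}\big). \tag{11}$$

The ratio of the second term to the first is $(z\varepsilon^{\nu/2-1})^{d/\nu}$. So *the first term dominates when $z\varepsilon^{\nu/2-1}\lesssim1$*.

**Lemma 6.** On $E$, if $1\le z\lesssim T^{1/2-1/\nu}$, the steps $t<T$ with $r_t\lesssim zs_t$ have total regret $\lesssim\ell_T^2(z\sqrt T+z^p)$.

*Proof.* Steps with $r_t\le\varepsilon_0:=z/\sqrt T$ contribute at most $z\sqrt T$. Split the others into $O(\ell_T)$ dyadic levels $r_t\asymp\varepsilon$. By (11), a level contributes $\lesssim\ell_T(z^2/\varepsilon+z^p\varepsilon^{1+d/2-p})$. Each term is monotone in $\varepsilon$, so it suffices to check the two ends. At $\varepsilon\asymp1$ the bracket is $O(z^p)$. At $\varepsilon_0$ the first term dominates and equals $z\sqrt T$. ∎

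## Appendix B Instantaneous regret proofs

**Proof of Lemma 2.** For a standard normal $N$ and any $y$,
$$EI(a,s)=\mathbb E(a+sN)_+\ge\mathbb E[(a+sN)\mathbf 1_{\{N>y\}}]=a\Phi(-y)+s\phi(y),$$
with equality at $y=-a/s$. If $\eta_t=0$, take $y=Z_t$. Then $EI_t(x)\le EI_t(x_t)$ gives (4) after division by $\Phi(-Z_t)$. If $\eta_t>0$, take $y=0$ and use $EI_t(x_t)\le\eta_t+\phi(0)s_t$. For a UCB step, (4) is the definition.

When $\eta_t=0$, applying (4) at a maximizer of $\sigma_t$ gives $m_t(M_t-s_t)\le2B$. So either $s_t\ge M_t/2$ or $m_t\le4B/M_t$. Each alternative implies (5). ∎

**Proof of Theorem 1.** (a) We drop the index $t$ from $m,b,s,\eta,r,\mu$, and distinguish three cases.

*Case 1: $m>b$.* Here $\eta=0$, because $\eta>0$ implies $m=\sqrt{2/\pi}<1$. By (4) at $x^*$ and (E3), $r\le2ms$. Also $r\le2B$, so (5) gives $r\lesssim s/M_t$. Thus $r\lesssim z_ts$.

*Case 2: $m\le b$ and $x_t\in U$.* Put $u=x_t-x^*$ and $w=s+\eta/m$. For $0<\lambda\le1$, the points $x'=x_t-\lambda u$ and $x''=x_t+\lambda u$ lie in $C$ by (E2). Add the two instances of (4) at these points. The first-order terms of $\mu$ cancel, so
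$$\sigma_t(x')\le2w+B\lambda^2|u|^2/m.$$
Inequality (4) also gives $\mu(x_t)-\mu(x')\le mw$. By (E3),
$$f(x_t)-f(x')\le(m+3b)w+B\lambda^2|u|^2\,b/m.$$
On the other hand, (E1) and (E2) give $f(x_t)-f(x')\ge\lambda r/2-B\lambda^2|u|^2/2$ and $|u|^2\le r/c_0$.

Take $\lambda=c_0/(4B(1+b/m))$. The quadratic terms then total at most $\lambda r/4$, and
$$r\lesssim\frac{(m+b)^2}{m}\,w\lesssim\ell_t(s+\eta).$$

*Case 3: an EI step with $m\le b$ and $x_t\notin U$.* Put $\varepsilon=bs+\eta$. As $r\le2B$, it suffices to show $\varepsilon\gtrsim1$, so assume $\varepsilon\le1$. We have $EI_t(x_t)\le\varepsilon$ and $\mu(x_t)-\xi_t\le\varepsilon$. Comparison with a maximizer of $\sigma_t$ gives $EI(-2B-1,M_t)\le\varepsilon$. The left side is positive and increasing in $M_t$, so $M_t$ is bounded by a function of $\varepsilon$ that vanishes as $\varepsilon\to0$. By (E2), (4) at $x^*$, and (E4),
$$c_0\rho_0^2\le r\le\varepsilon+2KM_t^{1/(2d+2)}.$$
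Hence $\varepsilon\gtrsim1$.

(b) We telescope, adapting the treatment of BSPMI in J. Wang et al. (2025). Let $\Lambda=A\ell_T+b_T$ and $G=\{T_0\le t<T:\eta_t\ge4\Lambda s_t\}$. For consecutive elements $i<t$ of $G$, condition (3), (E3) and $\sigma_t(x_i)\le s_i$ give
$$\eta_t\le f(x_i)-f(x_t)+\Lambda(s_i+s_t)\le f(x_i)-f(x_t)+(\eta_i+\eta_t)/4.$$
The first element of $G$ has $\eta_t\le2B+A\ell_T$. Summing yields $\sum_{t\in G}\eta_t\lesssim\ell_T$.

Declare exceptional the initial design and those $t\in G$ for which $\ell_t\eta_t$ is the larger term in (a). Their total regret is $\lesssim\ell_T^2$. For the other steps in $G$ the first term of (a) dominates, and outside $G$ we have $\ell_t\eta_t\lesssim\ell_T^2s_t$. ∎

**Proof of Lemma 3.** Write $w=\mu_t-\xi_t$. We first show that, for any $x,x'\in C$,

$$EI_t(x)\le EI_t(x')\ \text{ and }\ Z:=\frac{w(x')}{\sigma_t(x')}\ge b_t\quad\Longrightarrow\quad Z\sigma_t(x)\le2w(x). \tag{12}$$

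Since $EI(-Z,1)=\int_0^\infty u\,\phi(u+Z)\,du$, we have $EI(-Z,1)\le e^{-3Z^2/8}EI(-Z/2,1)$. If the conclusion of (12) failed, (E3) would give the contradiction
$$EI_t(x)\ge\sigma_t(x)EI(-Z/2,1)>EI(-Z,1)\ge EI_t(x').$$

Apply (12) with $x'=x_t$. As $Z_t\ge4b_t$, we obtain $b_t\sigma_t\le w/2$ on $C$, and hence $w/2\le f-\xi_t\le3w/2$. Taking minima gives $0<g_t/2\le f^*-\xi_t\le3g_t/2$. Finally, $Z_t\sigma_t\le2w\le4(f-\xi_t)\le6(\Delta+g_t)$. ∎

## Appendix C Cumulative regret proofs

We work on $E$.

**Proof of Theorem 2.** If $Z_t\ge4b_t$, then (6) at $x^*$ and Lemma 4(a) give $Z_t\lesssim g_t\sqrt t$. So in all cases $m_t\lesssim b_t+t^{1/2-\theta}$. Apply Theorem 1(b) and Lemma 6 with $z=T^{1/2-\theta}+\ell_T^2$. ∎

**Proof of Theorem 3.** For dyadic $M$, let *epoch $M$* be the interval of steps with $M/2<M_t\le M$. Apply Lemma 5 with $t_0$ the start of the epoch. It shows that, for $0<\varepsilon\lesssim1$, each cube of side $(\varepsilon M)^{1/\nu}$ receives

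$$\lesssim(\varepsilon M)^{-2}\log(2+1/\varepsilon) \tag{13}$$

queries with $s_t\gtrsim\varepsilon M$ during epoch $M$.

(a) Fix a dyadic partition of $C$ into cubes $Q$, and let $\Delta_Q=\max_Q\Delta>0$. For large $t$ with $Z_t\ge4b_t$, Lemma 3 and $\xi_t\to f^*$ give $g_t\le\min_Q\Delta_Q$. Hence $\sigma_t\le12\Delta_Q/Z_t$ on each $Q$. Since $b_t\to\infty$, Lemma 4(b) applies for large $t$ and yields
$$t\gtrsim Z_t^p\sum_Q|Q|\Delta_Q^{-p},$$
with a constant independent of the partition. Under refinement these sums increase to $I(f)=\infty$. Therefore $Z_t^p=o(t)$, and $\bar z:=\ell_T^2+\max_{T_0\le t<T}m_t=o(T^{1/p})$.

Fix $\varepsilon>0$ and count the nonexceptional steps with $r_t\ge\varepsilon$. By Theorem 1(b), they satisfy
$$s_t\gtrsim\varepsilon/\bar z\qquad\text{and}\qquad s_t\gtrsim\varepsilon/(M_t^{-1}+\ell_T^2).$$
By Lemma 5, the epochs $M>\ell_T^{-2}$ contain only polylogarithmically many of them. By (13), each later epoch contains $O_\varepsilon(M^{-p})$ of them, and none unless $M\gtrsim\varepsilon/\bar z$. The total is $o(T)$. Thus $R_T\le\varepsilon T+o(T)$ for every $\varepsilon>0$.

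(b) and (c). Whenever $g_t>0$, we have $\eta_t=0$ and $g_t\le Z_ts_t\le m_ts_t$. Then (5) gives

$$\min\{1,g_t\}\lesssim s_t/M_t. \tag{14}$$

Put $g=T^{-\theta}$. With Theorem 1(a), this shows that $r_t+g\lesssim(M_t^{-1}+\ell_T)s_t$ for $T_0\le t<T$.

By (E2), the set $\{\Delta\le\varepsilon\}$ lies in a box with $|J|$ sides $O(\sqrt\varepsilon)$ and $d-|J|$ sides $O(\varepsilon)$. For $\varepsilon,h\lesssim1$, it is therefore covered by $\lesssim\varepsilon^\zeta h^{-d}+h^{-d'}$ cubes of side $h$. We may take $(\zeta,d')=(d-|J|/2,\,d-1)$ in (b), and $(\zeta,d')=(d/2,0)$ in (c). In both cases $\zeta>p$. Put $p'=2+d'/\nu$.

Split the steps into dyadic levels $r_t+g\asymp\varepsilon$. By (13), an epoch $M\le1/\ell_T$ contains
$$\lesssim\sum_\varepsilon\log(2+1/\varepsilon)\big[\varepsilon^{\zeta-p}M^{-p}+(\varepsilon M)^{-p'}\big]\lesssim M^{-p}+\ell_T(gM)^{-p'}$$
of these steps. In the earlier epochs $s_t\gtrsim\varepsilon/\ell_T$, and the same covering bounds their total length by $\tilde O(g^{-p'})$. Summing over epochs $M\ge M_T$ and using (10),
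$$T\lesssim M_T^{-p}+\tilde O\big(T^{p'(\theta+1/p)}\big).$$

The last term is $o(T)$ when $\theta<1/p'-1/p$. This is the range stated in (b), and for $p'=2$ it is $\theta<\theta_c$. In this range $T\lesssim M_T^{-p}\lesssim1+R_T$. Moreover $M_T\to0$, so $\xi_t\to f^*$ by (E4).

For $\theta>\theta_c$, note that $d>d_c$ implies $\theta_c=1/2-1/p>1/\nu$. Theorem 2 with exponent $\min\{\theta,1/2\}$ gives $R_T=o(T)$.

(d) By (14), $s_t\gtrsim M_t$ for all large $t$. By (13), each late epoch $M$ has length $O(M^{-p})$. With (10), this gives

$$M_T\asymp T^{-1/p},\qquad R_T\asymp T. \tag{15}$$
∎

## Appendix D Simple regret proofs

### D.1 Proof of Theorem 4

Given $\mathcal F_T$, the variable $\partial_jf(\hat x_T)$ is Gaussian with standard deviation $v_{T,j}(\hat x_T)$. So with probability at least $1-\delta/2$,
$$|\partial_jf(\hat x_T)|\ge\frac\delta{2d}\,v_{T,j}(\hat x_T)\qquad\text{for all }j.$$
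Intersect this event with $E$, taken at level $\delta/2$. Suppose $x^*$ is not a vertex, and fix $j\in J$. Since $\partial_jf(x^*)=0$,
$$S_T\gtrsim|\hat x_T-x^*|^2\gtrsim|\partial_jf(\hat x_T)|^2\gtrsim v_{T,j}(\hat x_T)^2.$$

Let $0\le\chi\le1$ be smooth, supported in the unit ball, and equal to 1 on the ball of radius $1/2$. For $0<\rho\le1$ put
$$\psi(x)=(x^{(j)}-x^{*(j)})\,\chi\Big(\frac{x-x^*}\rho\Big),\qquad D(\rho)=\sum_{t<T}|x_t-x^*|^2\,\mathbf 1_{\{|x_t-x^*|\le\rho\}}.$$
By (9), $\|\psi\|_T^2\lesssim\rho^{2-2\nu}+D(\rho)$. Lemma 4(a) is deterministic, so it applies although $\psi$ depends on $f$.

If $|\hat x_T-x^*|<\rho/2$, then $\partial_j\psi(\hat x_T)=1$, and so $v_{T,j}(\hat x_T)\ge1/\|\psi\|_T$. Otherwise $S_T\gtrsim\rho^2\ge\rho^{2\nu-2}$. In both cases,

$$1/S_T\lesssim\rho^{2-2\nu}+D(\rho)\qquad\text{for all }\rho\in(0,1]. \tag{16}$$

Take $\rho=1$ with $D(1)\lesssim R_T$, and then $\rho=T^{-1/(2\nu)}$ with $D(\rho)\le T\rho^2$. This proves (7).

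For (8), put $z=K_2\ell_T^2(1+R_T)^{1/p}$ and $\rho=z^{-1/(\nu-2)}$, where the constant $K_2\ge1$ is large enough that $\rho\le\rho_0$. We must show that $1/S_T\lesssim\ell_Tz\sqrt T$. If $z\ge T^{1/2-1/\nu}$, this follows from (7). Otherwise,
$$\rho^{2-2\nu}=z\cdot z^{\nu/(\nu-2)}\le z\sqrt T.$$

It remains to bound $D(\rho)$. Exceptional steps contribute $\lesssim\ell_T^2$. Steps with $|x_t-x^*|^2\le z/\sqrt T$ contribute at most $z\sqrt T$. By Theorem 1(b) and (10), every other step in $D(\rho)$ has $|x_t-x^*|^2\lesssim zs_t$.

Split these steps into dyadic levels $|x_t-x^*|^2\asymp\varepsilon\in[z/\sqrt T,\rho^2]$. Since $z\varepsilon^{\nu/2-1}\le z\rho^{\nu-2}=1$, the first term of (11) dominates. Each level thus contributes $\lesssim\ell_Tz^2/\varepsilon$, and the sum over levels is $\lesssim\ell_Tz\sqrt T$. Now (16) gives (8). ∎

### D.2 Proof of Theorem 5

**Lemma 7.** There is $c>0$ such that the following holds on $E$. Suppose $0<g\le c$ and $b_Ts\le cg$. Suppose also that $\sigma_T\le s$ on $\{\Delta\le g\}$ and $\sigma_T\le s+\Delta/(2b_T)$ on $C$. Then
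$$\Delta(x_T^+)\lesssim\ell_T\,(s^2/g+g^{\nu-1}).$$

*Proof.* Let $x=x_T^+$. By (E3), $\Delta(x)\le b_T(\sigma_T(x)+\sigma_T(x^*))\le2b_Ts+\Delta(x)/2$. So $\Delta(x)\le4cg$, and $x\in U$ for small $c$.

Suppose $x^{(j)}>0$ for some $j\notin J$. Then $\partial_j\mu_T(x)=0$, while $\partial_jf(x)\ge c_0$. For $h=g/(2B)$, the point $x'=x+he_j$ lies in $\{\Delta\le g\}$. Therefore
$$c_0h-Bh^2\le(f-\mu_T)(x')-(f-\mu_T)(x)\le2b_Ts\le2cg,$$
which is impossible for small $c$. Hence $x^{(j)}=0$ for all $j\notin J$. In particular, $x=x^*$ if $x^*$ is a vertex.

Now (E2) gives $\Delta(x)/2\le|\nabla_Jf(x)|\,|x-x^*|$, so $\Delta(x)\lesssim|\nabla_Jf(x)|^2$. For $j\in J$ we have $\partial_j\mu_T(x)=0$, and thus $|\partial_jf(x)|\le b_Tv_{T,j}(x)$. For small $c$, the segment from $x$ in direction $e_j$ of length $\rho=\sqrt{c_0g}/2$ lies in $\{\Delta\le g\}$. Apply Lemma 4(c). ∎

We now work on $E$, take $T$ large, and put $g=T^{-\theta}$. Since $\theta\ge1/\nu$, we have $g^{\nu-1}\le T^{-(1-\theta)}$.

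*Part (a).* Let $z=\ell_T^{-2}\min\{T^{1/2-\theta},T^{1/p}\}$. Suppose that $Z_t<z$ for all $t\in[T/2,T)$. By Theorem 1(a) and $g_t\le Z_ts_t$, all these steps satisfy $r_t+g\lesssim zs_t$.

Apply (11) to the $O(\ell_T)$ dyadic levels $r_t+g\asymp\varepsilon$. Both terms of (11) are monotone in $\varepsilon$. At $\varepsilon=g$ the first dominates, because $zg^{\nu/2-1}\le T^{(1-\theta\nu)/2}\le1$. We obtain
$$T\lesssim\ell_T^2(z^2g^{-2}+z^p)\lesssim T/\ell_T^2,$$
a contradiction.

So some $t\in[T/2,T)$ has $Z_t\ge z\ge4b_t$. By (6), $\sigma_T\le\sigma_t\le12(\Delta+g)/z$. Lemma 7 with $s=24g/z$ gives $S_T\lesssim\ell_T(g/z^2+g^{\nu-1})$, as claimed.

*Part (b).* Write $w=\mu_t-\xi_t$, so that $C_t=\{w\le2g_t+\ell_t\sigma_t\}$. Define $Z_t=w(x_t)/s_t$ as before, and take $t$ large enough that $\ell_t\ge8b_t$. Points outside $C_t$ have $w/\sigma_t>\ell_t$.

If $Z_t\le\ell_t/2$, then (12) with $x=x_t$ shows that no point outside $C_t$ has larger EI. The step is then an ordinary EI step, and Theorem 1(a) gives $r_t\lesssim\ell_ts_t$.

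If $Z_t>\ell_t/2$, then (12) gives $Z_t\sigma_t\le2w$ on $C_t$. Hence $b_t\sigma_t\le w/2$ on all of $C$. It follows that $0\le f^*-\xi_t\le3g_t/2$ and $r_t\le3w(x_t)/2$.

In both cases, $r_t\le3g_t+O(\ell_ts_t)$. The steps with $r_t\le6g_t$ contribute $O(T^{1-\theta})$ to $R_T$. The others have $r_t\lesssim\ell_Ts_t$, and contribute $\tilde O(\sqrt T)$ by Lemma 6. This proves the bound on $R_T$.

The same estimate shows that only $\tilde O(\sqrt T/g)=o(T)$ steps in $[T/2,T)$ have $r_t>6g_t$. Put $s=\ell_T/\sqrt T$. The remaining queries lie in a ball of radius $O(\sqrt g)=O(s^{1/\nu})$. By Lemma 5, only $O(T/\ell_T)$ of them have $s_t\ge s$. So some $t\in[T/2,T)$ has $s_t<s$, and therefore $Z_t\ge g_t/s\ge4\ell_t$. At this step:

- On $C_t$, we have $Z_t\sigma_t\le4g_t+2\ell_t\sigma_t$. Hence $\sigma_t\le8g_t/Z_t\le8s$.
- Outside $C_t$, we have $f-\xi_t\ge7w/8$ and $f^*-\xi_t\le3g_t/2\le3w/4$. Hence $\Delta\ge w/8>g/4$ and $\sigma_t\le8\Delta/\ell_t$.

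Lemma 7 applies with $(g/4,8s)$ in place of $(g,s)$, and gives $S_T\lesssim\ell_T^3T^{-(1-\theta)}$. ∎

### D.3 Proofs of Theorem 6 and Corollary 1

**Proof of Theorem 6.** The minimizer is interior with positive probability. Theorem 4 with small $\delta$ therefore shows that $\gamma_{\rm all}$ and $\gamma_{\rm EI}$ cannot be exceeded.

Recommending a uniformly random past query gives $S_T\le R_T/(\delta T)$ with probability at least $1-\delta$. Together with (7), this excludes $\alpha<1/2$. Together with Theorem 2 at $\theta=1/2$, it shows that BPMI and BSPMI attain $(\frac12,\frac12)$.

Let $\alpha>1/2$. Restricted GP-EI with $\theta=1-\gamma_{\rm all}(\alpha)$ attains $\gamma_{\rm all}(\alpha)$ by Theorem 5(b). For GP-EI take $\theta=1-\gamma_{\rm EI}(\alpha)\in[1/\nu,1/2)$. Then $1-\theta\le\alpha$ and $p(1/2-\theta)\le\alpha$, so Theorem 2 gives $R_T=\tilde O(T^\alpha)$. Since $1/2-\theta\le1/p$, Theorem 5(a) gives $S_T=\tilde O(T^{-(1-\theta)})$.

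At $\alpha=1$ the two exponents agree exactly when $1/p\ge1/2-1/\nu$, that is, when $d\le d_c$. The difference $\gamma_{\rm all}(\alpha)-1/2-\alpha/p$ is largest at $\alpha=1-1/\nu$. There it is nonpositive exactly when $d(\nu-2)\le2\nu$. ∎

**Proof of Corollary 1.** The claims for BPMI and BSPMI follow from Theorem 2, (7), and the random recommendation above.

For BOI, $g_t\to\infty$ almost surely. So (15) holds, and $s_t\gtrsim M_T$ for all but boundedly many $t<T$. Lemma 7 with $s=M_T$ and $g=M_T^{2/\nu}$ gives $\Delta(x_T^+)\lesssim\ell_TM_T^{2-2/\nu}$.

Conversely, for $\rho=M_T^{1/\nu}$, Lemma 5 gives $D(\rho)\lesssim\ell_T\rho^2M_T^{-2}$. On the event where (16) holds, it follows that $S_T\gtrsim M_T^{2-2/\nu}/\ell_T$. Finally, $M_T^{2-2/\nu}\asymp T^{-(2\nu-2)/(2\nu+d)}$ by (15). ∎
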